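\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ML}{\mathrm{ML}}

\begin{document}

\title{Common Words as the Limit of Homogeneity Testing for Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Astola used data compression to test whether several samples come
from one Markov source of order at most $m$, with Type I error at most $\alpha$
for every such source and every sample length. We find how much any test with
this guarantee can achieve. Fix two different stationary ergodic Markov sources
over a finite alphabet, and let $\tau_m$ be the median length at which their
samples first share a word of length $m$. If the sample length $t\ge m$ is
$o(\tau_m/m^3)$, no test has power above $4\alpha+o(1)$. If
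$t/\tau_m\to\infty$, an explicit test that does not depend on the sources has
power tending to 1. For memoryless sources with positive letter probabilities
we also find the exponent, in $m$, of the length that the compression test needs
with the best code. It is strictly larger than the exponent of $\tau_m$.
Finally, for fixed $m\ge1$ and $r$ samples, the supremum of the limiting power
that can be guaranteed against all alternatives is
$\min\{1,\alpha/(1-Z^{1-r})\}$, where $Z$ is the number of necklaces of length
$m$. Hence the consistency claimed for the compression test fails for $m\ge1$,
and for $\alpha<1/2$ no other test has it.
\end{abstract}

\textbf{keywords} homogeneity testing, Markov source, universal coding, lower
bound, longest common word, de Bruijn graph.

\section{Introduction}

The use of universal codes and empirical entropies to compare Markov samples
goes back at least to Ziv \cite{Ziv} and Gutman \cite{Gut}. Ryabko and Astola
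\cite{RA} showed that every uniquely decodable code gives a homogeneity test
whose Type I error is bounded at each sample length. The bound requires no
knowledge of mixing times or of the smallest probabilities. The user only has
to name an upper bound $m$ on the order.

Some assumption is unavoidable, since D.~Ryabko \cite{DR} proved that
homogeneity cannot be tested consistently for general stationary ergodic
sources. A cautious user will thus want to take $m$ large. In this paper we
determine the price of doing so, both for arbitrary tests and for tests built
from codes.

\subsection{The main idea}

Let $m=1$ and let the two samples be $00\ldots0$ and $11\ldots1$. A single
symmetric chain that changes its state very rarely produces this ordered pair
with probability close to $1/4$. So a test of level $\alpha$ can reject the pair
with probability at most $4\alpha$, however different the samples look.

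The situation changes when a word of length $m$ occurs in both samples. Under
the null hypothesis the two continuations of this word have the same
distribution. If the samples meet in this way $k$ times and keep their
different statistics after every meeting, we have seen an event of probability
at most $2^{-k}$. This gives a test.

Our main result is the converse: before the samples meet, there is no other
evidence. This is not immediate, because both sources may give positive
probability to every word. Each sample may then contain many words that are
more typical of the other source, and it may repeat its own words often enough
to reveal their transition probabilities. We hand out the words to the two
sources one at a time, at random. Each word is forbidden to the loser and made
more likely for the winner, in such a way that the average distribution of the
pair of samples barely moves. At the end the sources use disjoint sets of
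words, and they can be glued into one Markov source as in the example above.

\subsection{Description of the problem}

There are $r\ge2$ independent samples over a finite alphabet $A$, $|A|\ge2$.
Each comes from a stationary ergodic Markov source of order at most $m$. The
hypothesis $H_0$ says that all the sources coincide, and $H_1$ says that at
least two differ. A test has \emph{level $\alpha$} if, at the given sample
lengths, it rejects with probability at most $\alpha$ under every source allowed
by $H_0$. This is the requirement of \cite[Theorem 4]{RA}. Our lower bounds rely
on it, and do not concern tests whose level holds only in the limit for each
fixed source. Except in Theorem 3, we take two samples of equal length $t$.

\subsection{Main results and earlier work}

For each pair of different Markov sources and each $\alpha<1/4$, Theorems 1 and
2 determine the necessary sample length up to a factor of order $m^3$. It is the
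length at which the samples begin to share words of length $m$. Theorem 3 gives
the exact worst-case limiting power for fixed $m\ge1$. It shows that part ii) of
\cite[Theorem 4]{RA}, whose proof is written out there for $m=0$, does not
extend to $m\ge1$. Theorem 4 shows that, against any two different memoryless
sources with positive probabilities, the compression test needs exponentially
more data than is necessary, whichever code is used.

Finite-sample bounds for testing Markov chains were obtained in
\cite{DDG,WK,CDL}. They are worst-case bounds over a class of alternatives,
expressed through the number of states, the least stationary probability, or
mixing, hitting and cover times. To our knowledge, the length needed against a
given pair of sources as the order grows has not been determined before.

Gluing two sources by a slow switch is the device of \cite{DR}. Gagie \cite{Gag}
observed that a sample without repeated words of length $m$ can be produced by a
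deterministic source of order $m$. He deduced a lower bound of order $|A|^{m/2}$
for telling such sources from the uniform one. Our lower bound has to cover
samples with many repetitions, and its main tool is Lemma 2. The random step in
that lemma resembles pivotal sampling \cite{DT}, and decomposing a measure by
successive random reweightings is in the spirit of stochastic localization
\cite{El}. The growth rate of the longest common word of two memoryless samples
is due to Arratia and Waterman \cite{AW}.

\subsection{Outline of the paper}

Section 2 gives definitions and two lemmas. Section 3 treats arbitrary tests,
and Section 4 treats tests based on codes. An example is worked out in Section
5. The proofs are collected in the Appendix.

\section{Definitions and Auxiliary Results}

\subsection{Sources, tests and codes}

Let $M_m(A)$ be the set of stationary ergodic Markov sources of order at most
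$m$. A word of length $m$ is called an $m$-word, and the $m$-word preceding a
letter of a sample is the \emph{context} of that letter. We write $\log$ for
$\log_2$. A test is a function $\psi$ of the samples with values in $[0,1]$, the
probability of rejecting $H_0$. Its \emph{power} against $(\mu,\nu)$ is the mean
of $\psi(x,y)$ for independent samples $x$ from $\mu$ and $y$ from $\nu$.

For $x,y\in A^t$ put
\[
\ML(x,y)=\max_\theta\prod_{i=m+1}^{t}\theta(x_i|\,x_{i-m}\ldots x_{i-1})\,
\theta(y_i|\,y_{i-m}\ldots y_{i-1}),
\]
where the maximum is over all transition probabilities of order $m$. Define
$\ML(x)$ in the same way for one sample. The quantity $-\log\ML(x,y)$ is $2t-2m$
times the pooled empirical entropy of order $m$. Let $\varphi$ be a code, so that
its codeword lengths satisfy $\sum_{x\in A^t}2^{-|\varphi(x)|}\le1$. The test
$T_\varphi$ of \cite{RA} rejects $H_0$ when
\begin{equation}\label{RAtest}
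-\log\ML(x,y)-|\varphi(x)|-|\varphi(y)|>\log(1/\alpha).
\end{equation}

\subsection{The meeting time}

Fix $\mu,\nu\in M_s(A)$, where $s\ge1$, and let $m\ge s$. Throughout, $c$, $C$
and $C_0$ denote positive constants depending only on $A,s,\mu,\nu$. The values
of $c$ and $C$ may change from line to line.

The \emph{meeting time} $\tau_m$ is the least $t$ for which independent samples
of length $t$ from $\mu$ and $\nu$ have a common $m$-word with probability at
least $1/2$. The word may occur at different positions in the two samples. By
ergodicity, $\tau_m=\infty$ exactly when $\mu(u)\nu(u)=0$ for all $u\in A^m$.
For real $T>0$ define
\[
\Omega_m(T)=\sum_{u\in A^m}\min\{1,T\mu(u)\}\,\min\{1,T\nu(u)\}.
\]
By the union bound, samples of length $t$ have a common $m$-word with
probability at most $\Omega_m(t)$.

\medskip\noindent\textbf{Lemma 1.} \emph{There is a constant $C_0$ such that,
for all $m\ge s$:}

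\emph{i) for every integer $j\ge1$, samples of length $L$ have no common
$m$-word with probability at most $2^{-j}+C_0\,j\tau_m/L$;}

\emph{ii) if $\Omega_m(T)\ge1$, then $\tau_m<C_0mT$;}

\emph{iii) if $C_0mT\le\tau_m$, then $\Omega_m(T)\le C_0mT/\tau_m$.}

\subsection{Separation of two chains}

By a \emph{chain} on a finite set $V$ we mean the distribution of the path of a
time-homogeneous Markov chain that has a substochastic transition matrix and
stops after finitely many steps with probability 1. The initial distribution is
arbitrary. Two chains are \emph{disjoint} if no state is visited with positive
probability by both. We write $\cP(\Psi)$ for the integral of a function $\Psi$,
$|\cP|$ for the total mass of a measure, and $\ll$ for absolute continuity.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $\cP,\cQ$ be chains on $V$. Let
$a(u),b(u)$ be their probabilities of visiting $u$, and let $p(u),q(u)$ be their
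probabilities of returning to $u$ when started there. Put}
\begin{equation}\label{Delta}
\Delta(u)=\min\{2a(u),\ 2b(u),\ a(u)b(u)+2b(u)p(u)+2a(u)q(u)\}.
\end{equation}
\emph{Let $\Psi$ be a function of two paths with values in $[0,1]$, and let
$\beta\ge0$. If $(\bar\cP\times\bar\cQ)(\Psi)\le\beta$ for all disjoint chains
$\bar\cP\ll\cP$ and $\bar\cQ\ll\cQ$, then}
\[
(\cP\times\cQ)(\Psi)\le\beta+\sum_{u\in V}\Delta(u).
\]

Each product in (\ref{Delta}) has one factor from each chain. For this reason
the lemma is useful even when each path intersects itself many times.

\section{The Limits of Arbitrary Tests}

\subsection{The lower bound}

\noindent\textbf{Theorem 1.} \emph{Let $\mu,\nu\in M_s(A)$ and $t\ge m\ge s\ge1$.
Every test of level $\alpha$ for $M_m(A)$, based on two samples of length $t$,
has power at most}
\[
4\alpha+C\left(\frac{t\,m^3}{\tau_m}\right)^{1/4}
\]
\emph{against $(\mu,\nu)$. The constant $C$ does not depend on $t$, $m$,
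$\alpha$ or the test.}

\medskip
The test may be designed with knowledge of $\mu$ and $\nu$. The proof uses its
level only for sources all of whose transition probabilities are positive.

The term $4\alpha$ cannot be reduced. For $\mu\ne\nu$ choose sets $B_t\subset
A^t$ with $\mu(B_t)\to1$ and $\nu(B_t)\to0$. Reject with probability
$\min\{1,4\alpha\}$ when $x\in B_t$ and $y\notin B_t$. Under $H_0$ this event has
probability at most $1/4$, so the test has level $\alpha$, and its power tends to
$\min\{1,4\alpha\}$.

\subsection{A test based on common words}

For a word $w$ and a rational number $z$, consider the set of finite words $v$
in which $w$ occurs more than $z|v|$ times. Enumerate these sets as
$B_1,B_2,\ldots$ For $k\ge1$ put $L=\lfloor t/(2k)\rfloor$ and mark off $2k$
consecutive blocks of length $L$ in each sample. Let $\mathcal E(k,i)$ be the
event that both of the following hold:
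\begin{itemize}
\item for each $j=1,\ldots,k$, block $2j-1$ of $x$ and block $2j-1$ of $y$ have a
common $m$-word;
\item every subword of length $L$ of $x$ belongs to $B_i$, and no subword of
length $L$ of $y$ does.
\end{itemize}

\emph{Let $k_0$ be the least positive integer with $\sum_{k\ge
k_0}k2^{-k}\le\alpha$. The hypothesis $H_0$ is rejected if $\mathcal E(k,i)$
occurs for some $k\ge k_0$ and $i\le k$.} We call this test $T_{cw}$. Only
$k\le t/(2m)$ need be examined.

\medskip\noindent\textbf{Theorem 2.} \emph{i) For all $t$ and $m\ge1$, the test
$T_{cw}$ has level $\alpha$ for $M_m(A)$. ii) Let $\mu\ne\nu$ belong to $M_s(A)$,
and let $m=m(t)\ge s\ge1$ satisfy $t/\tau_m\to\infty$. Then the power of
$T_{cw}$ against $(\mu,\nu)$ tends to 1.}

\subsection{Fixed order and several samples}

Now fix $m\ge1$ and $r\ge2$. The sample lengths may be unequal, and we assume
only that all of them tend to infinity. A \emph{necklace} is a class of
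$m$-words under cyclic rotation. Let $Z$ be the number of necklaces. For the
binary alphabet and $m=1,2,3,4,5$ it equals $2,3,4,6,8$.

\medskip\noindent\textbf{Theorem 3.} \emph{Put $\kappa=1-Z^{1-r}$. i) For every
sequence of tests of level $\alpha$ for $M_m(A)$, there is an alternative against
which the lower limit of the power is at most $\alpha/\kappa$. ii) For every
$\varepsilon\in(0,\alpha)$, there is a sequence of tests of level $\alpha$ whose
power has lower limit at least $\min\{1,(\alpha-\varepsilon)/\kappa\}$ against
every alternative.}

\medskip
Thus a test consistent against all alternatives exists if $\alpha>\kappa$ and
does not exist if $\alpha<\kappa$. Note that $\kappa\ge1/2$. The failure of
$T_\varphi$ can also be seen directly, at every level. For $x=00\ldots0$,
$y=11\ldots1$ and $m\ge1$ we have $\ML(x,y)=1$, so (\ref{RAtest}) never holds.

\section{The Limits of Tests Based on Codes}

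Let $\mu,\nu$ be memoryless, with different letter distributions $P,Q$ that are
positive on $A$. For a distribution $\gamma$ on $A$, let $H(\gamma)$ be its
entropy, and let $D_P(\gamma)=\sum_a\gamma(a)\log(\gamma(a)/P(a))$. Define $D_Q$
likewise. The Chernoff information is
\[
I=\min_\gamma\max\{D_P(\gamma),D_Q(\gamma)\}>0.
\]
The minimum is attained at a positive distribution $\gamma^*$ with
$D_P(\gamma^*)=D_Q(\gamma^*)=I$; see \cite[Chapter 11]{CT}. Put
\begin{align*}
R_{all}&=\min_\gamma\max\Big\{D_P(\gamma),\ D_Q(\gamma),\
\tfrac12\big(D_P(\gamma)+D_Q(\gamma)+H(\gamma)\big)\Big\},\\
R_{code}&=I+\max\big\{H(\gamma):\ \min\{D_P(\gamma),D_Q(\gamma)\}\le I\big\}.
\end{align*}
Substituting $\gamma^*$ in both formulas gives
\[
R_{code}-R_{all}\ge H(\gamma^*)/2>0 .
\]

\medskip\noindent\textbf{Theorem 4.} \emph{Let $\mu,\nu$ be as above. Fix
$\alpha\in(0,1)$ and $R>0$, put $t=\lfloor2^{Rm}\rfloor$, and let $m\to\infty$.
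All powers are taken against $(\mu,\nu)$.}

\emph{i) If $R<R_{all}$, every test of level $\alpha$ for $M_m(A)$ has power at
most $4\alpha+o(1)$. If $R>R_{all}$, the power of $T_{cw}$ tends to 1.}

\emph{ii) If $R<R_{code}$, the power of $T_\varphi$ tends to 0 for every code,
even one depending on $m$, $P$ and $Q$.}

\emph{iii) If $R>R_{code}$, the power of $T_\varphi$ tends to 1 for every code
such that $|\varphi(x)|\le-\log\max\{\mu(x),\nu(x)\}+O(\log t)$ uniformly in
$x\in A^t$.}

\medskip
The condition in iii) holds, for all $P$ and $Q$ at once, for the Laplace and
Krichevsky codes and for the universal code described in
\cite[Appendix 1]{RA}. So these codes already give $T_\varphi$ its best exponent,
and better compression cannot close the gap.

\section{An Example}

Take two coins with opposite biases, $P=(p,q)$ and $Q=(q,p)$, where $q=1-p$ and
$0<p<1/2$. The uniform distribution is optimal in all three formulas of Section
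4. Up to factors $2^{o(m)}$, the length needed at a level $\alpha<1/4$ is
\[
(2pq)^{-m/2}\ \text{ for the best test},\qquad
(pq)^{-m/2}\ \text{ for the best code}.
\]
For nearly fair coins the second length is almost the square of the first. Both
increase as $p$ decreases. Coins that differ more are harder to declare
different, because their samples meet later.

The example also shows why Lemma 2 is needed. If the contexts are divided
between the sources in advance, the samples stay in their own parts only up to
length about $2^{mI}=(4pq)^{-m/2}$. They remain free of repeated contexts only up
to length about $(p^2+q^2)^{-m/2}$. Both lengths are exponentially smaller than
$(2pq)^{-m/2}$.

\section{Conclusion}

When the level $\alpha<1/4$ must hold over all of $M_m(A)$, the length needed to
distinguish two given Markov sources is their meeting time, up to a polynomial
in $m$. For positive memoryless sources the compression test misses this length
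by an exponential factor. The proof shows why: its statistic gains only on
contexts seen in both samples, while it pays for fitting every context seen in
either.

We have not determined the best power of $m$ in Theorem 1, or the exponent of
$T_\varphi$ for sources with memory. The test $T_{cw}$ is meant to show what is
attainable, and we have not tuned its constants.

\section{Appendix. Proofs}

\noindent\textit{Proof} of Lemma 1. For any $n\ge s$ we can extract independent
$n$-words with distribution $\mu$ from one realization of $\mu$. Draw an $s$-word
from $\mu$, independently of everything else. Wait for its first occurrence that
lies wholly after the previously extracted word, and take the $n$-word beginning
with this occurrence. By the strong Markov property the new word has
distribution $\mu$ given the earlier ones. The chain of $s$-words of positive
probability is finite and irreducible, so the mean waiting time is bounded. Hence
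extracting $j$ words uses at most $j(n+C)$ letters on average. The same applies
to $\nu$.

i) We may assume $\tau_m<\infty$. Extract $j$ words of length $\tau_m$ from each
source. With probability at least $1-2^{-j}$, one of the $j$ pairs has a common
$m$-word. By Markov's inequality, the probability that either extraction needs
more than $L$ letters is at most $2j(\tau_m+C)/L$.

ii) Extract from each source an independent Poisson number of $m$-words, with
mean $T$. The counts of the different words are independent Poisson variables.
So the two lists are disjoint with probability
\[
\prod_u\Big(1-(1-e^{-T\mu(u)})(1-e^{-T\nu(u)})\Big)
\le\exp\big(-(1-e^{-1})^2\,\Omega_m(T)\big).
\]
If $\Omega_m(T)\ge1$, four independent repetitions all fail with probability less
than $1/4$. For each source, they use more than $32T(m+C)$ letters with
probability at most $1/8$. Thus $\tau_m\le32T(m+C)<C_0mT$ for a suitable $C_0$.

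iii) If $\tau_m=\infty$, then $\Omega_m\equiv0$. Otherwise let
$T_1=\tau_m/(C_0m)$. By ii), $\Omega_m(T_1)<1$, so every term of this sum has a
factor smaller than 1. When $T_1$ is replaced by $T\le T_1$, that factor is
multiplied by $T/T_1$ and the other does not increase. Hence
$\Omega_m(T)\le T/T_1$. \hfill$\square$

\bigskip\noindent\textit{Proof} of Lemma 2. Call a finite measure on finite
nonempty paths \emph{multiplicative} if the mass of $u_1\ldots u_n$ has the form
\[
f(u_1)M(u_1,u_2)\cdots M(u_{n-1},u_n)g(u_n),\qquad f,M,g\ge0 .
\]
A chain is multiplicative, with $M$ its transition matrix. Conversely, a nonzero
multiplicative measure becomes a chain when divided by its mass. Indeed,
$h=\sum_{n\ge0}M^ng$ is finite and positive on the states that are visited, and
the transition matrix on these states is $M(u,u')h(u')/h(u)$.

To \emph{weight a state $v$ by $W$} means to multiply $f(v)$ and the column $v$
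of $M$ by $W$. This multiplies the mass of a path by $W$ for each of its visits
to $v$.

\emph{The procedure.} We treat the states one at a time, in a fixed order. We
maintain multiplicative measures $\cP,\cQ$, and also measures $\cP'\le\cP$ and
$\cQ'\le\cQ$, which need not be multiplicative. At the start $\cP'=\cP$ and
$\cQ'=\cQ$ are the given chains. Nothing is normalized along the way.

At any stage, $a(u)$ denotes the $\cP'$-mass of the paths that visit $u$. By
$p(u)$ we denote the total weight, under the current matrix $M$ of $\cP$, of the
loops from $u$ to $u$ with no visit to $u$ in between. Define $b(u)$ and $q(u)$
from $\cQ'$ and $\cQ$ in the same way, and $\Delta(u)$ by (\ref{Delta}). At the
start these agree with the quantities in the statement.

Let $v$ be the next state, and write $a,b,p,q$ for the current values at $v$. If
$\Delta(v)=2a$, \emph{delete $v$ from the first side}: weight $v$ by 0 in $\cP$,
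and remove from $\cP'$ the paths that visit $v$. If not, but $\Delta(v)=2b$,
delete $v$ from the second side.

In the remaining case $a,b>0$. The $\cP$-mass of the paths visiting $v$ equals
the mass of those visiting it exactly once, times $\sum_{j\ge0}p^j$. This mass is
positive and finite, so $p<1$. Likewise $q<1$. Put
\[
\lambda=\frac a{a+b},\qquad W=\frac1{\lambda+(1-\lambda)p},\qquad
\widetilde W=\frac1{1-\lambda+\lambda q}.
\]
With probability $\lambda$, \emph{give $v$ to the first side}. That is, delete
$v$ from the second side, weight $v$ by $W$ in $\cP$, and multiply the
$\cP'$-mass of each path visiting $v$ by $W$ once. With probability $1-\lambda$
do the symmetric thing, using $\widetilde W$. We have $1\le W\le1/\lambda$,
$Wp<1$, and
\begin{equation}\label{boost}
\frac{W(1-p')}{1-Wp'}\le\frac{W(1-p)}{1-Wp}=\frac1\lambda
\qquad(0\le p'\le p).
\end{equation}
Thus $\cP$ stays finite and $\cP'\le\cP$ is preserved. The same holds on the
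second side. We now prove three properties of a step.

\emph{(A) The sum $|\cP'|+|\cQ'|$ does not increase, so it is always at most 2.}
This is clear for a deletion. When $v$ is given to the first side, the sum
changes by $(W-1)a-b\le(1/\lambda-1)a-b=0$. The other case is symmetric.

\emph{(B) For $u\ne v$, none of the quantities}
\[
a(u),\quad b(u),\quad a(u)b(u),\quad b(u)p(u),\quad a(u)q(u),\quad|\cP|\,|\cQ|
\]
\emph{increases in conditional mean.} This is again clear for a deletion. For the
random step, let $S$ be one of $a(u)$, $|\cP|$, $p(u)$. Write $S=S_0+S_1$, where
$S_1$ is the contribution of the paths or loops that visit $v$. If $v$ goes to
the second side, $S$ becomes $S_0$. If $v$ goes to the first side, $S$ becomes at
most $S_0+S_1/\lambda$, for the following reasons.
\begin{itemize}
\item For $a(u)$, the part $S_1$ is multiplied by $W\le1/\lambda$.
\item For $|\cP|$, it is multiplied by $W(1-p)/(1-Wp)=1/\lambda$.
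\item For $p(u)$, a loop counted in $S_1$ consists of a passage from $u$ to $v$,
any number of loops at $v$ that avoid $u$, and a passage back to $u$. The
first-return loops at $v$ that avoid $u$ have some total weight $p'\le p$. So
$S_1$ is multiplied by the left side of (\ref{boost}).
\end{itemize}
The new mean of $S$ is therefore at most $S$. Let $S'=S_0'+S_1'$ be one of
$b(u)$, $|\cQ|$, $q(u)$, split in the same way. The symmetric statements hold for
it, so the new mean of $SS'$ is at most
\[
\lambda\Big(S_0+\frac{S_1}\lambda\Big)S_0'
+(1-\lambda)S_0\Big(S_0'+\frac{S_1'}{1-\lambda}\Big)=SS'-S_1S_1'\le SS'.
\]

\emph{(C) The conditional mean of $(\cP'\times\cQ')(\Psi)$ falls by at most the
current value of $\Delta(v)$.} By (A), a deletion costs at most $2a$ or $2b$,
respectively. For the random step, split $\cP'=\cP'_0+\cP'_1$ and
$\cQ'=\cQ'_0+\cQ'_1$, where the index 1 marks the paths visiting $v$. The mean of
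the new product measure is
\[
\cP'_0\times\cQ'_0+\lambda W\,\cP'_1\times\cQ'_0
+(1-\lambda)\widetilde W\,\cP'_0\times\cQ'_1 .
\]
Here $0\le1-\lambda W=(1-\lambda)pW\le bp/a$, and similarly
$0\le1-(1-\lambda)\widetilde W\le aq/b$. The lost mass is at most
$ab+bp\,|\cQ'|+aq\,|\cP'|\le ab+2bp+2aq$, which proves (C).

\emph{Conclusion.} The mean of a minimum is at most the minimum of the means. So,
by (B), the mean of $\Delta(v)$ at the moment when $v$ is treated is at most its
initial value. Mark the final measures by a star. By (C), in terms of the initial
chains and the initial values of $\Delta$,
\[
(\cP\times\cQ)(\Psi)-\sum_v\Delta(v)\le\E\,(\cP'_*\times\cQ'_*)(\Psi)
\le\E\,(\cP_*\times\cQ_*)(\Psi).
\]
Every state has been deleted from one of the sides. If $\cP_*$ and $\cQ_*$ are
nonzero, their normalizations are therefore disjoint chains, absolutely
continuous with respect to the given ones. Hence the right side is at most
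$\beta\,\E\,|\cP_*||\cQ_*|$, which is at most $\beta$ by (B). \hfill$\square$

\bigskip\noindent\textit{Proof} of Theorem 1. We use the de Bruijn graph, whose
vertices are the $m$-words and whose edges are the $(m+1)$-words. Its paths
correspond to words of length at least $m$. Let $\psi$ have level $\alpha$. Take
an integer $\ell\ge2$ and put $n=\ell tm$ and $T=\ell^2tm$. For two finite words
define
\[
\Psi(x,y)=\frac1{n^2}\sum_{i,j=1}^n\psi(x_i\ldots x_{i+t-1},\ y_j\ldots y_{j+t-1}),
\]
where a term is 0 if either word is too short for it.

Let $\cP$ be the chain of successive $m$-words of $\mu$, started from the
stationary distribution and stopped with probability $1/T$ at each step. Rows of
its matrix with $\mu(u)=0$ are set to zero. Define $\cQ$ from $\nu$ in the same
way. Each path has at least $n+t$ states with probability at least $1-(n+t)/T$,
independently of its letters. By stationarity,
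\begin{equation}\label{power}
(\mu\times\nu)(\psi)\le(\cP\times\cQ)(\Psi)+4/\ell .
\end{equation}

\emph{Step 1: gluing disjoint chains.} Let $\bar\cP\ll\cP$ and $\bar\cQ\ll\cQ$ be
disjoint chains. We show that
\begin{equation}\label{glue}
(\bar\cP\times\bar\cQ)(\Psi)\le\alpha(2+5/\ell)^2+6/\ell .
\end{equation}
Let $V_1$ be the set of states visited by $\bar\cP$, and let $K$ be its
transition matrix. Let $\rho_i(u)$ be the probability that its $i$-th state
exists and equals $u$, and put $\rho=\rho_1+\cdots+\rho_{n+t}$.

Cut a path of $\bar\cP$ after at most $n+t$ transitions, and append its first $m$
letters. The result is a closed walk. The mean numbers of passages through the
edges thus form a circulation: inflow equals outflow at each vertex. This
circulation is the sum of a main part $\rho(u)K(u,u')$ and a closing part of mass
$m$. Add to it the circulation obtained in the same way from $\bar\cQ$, and the
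uniform circulation of mass 1. Call the sum $\Phi$. Then
\[
|\Phi|\le2(n+t)+2m+1\le2n+5t .
\]
Since $\Phi$ is a positive circulation, $\Phi/|\Phi|$ is the distribution of
$(m+1)$-words of a source $\theta\in M_m(A)$ with positive transition
probabilities.

Let $\Phi(u)$ be the outflow at $u$. Let $d(u)>0$ be the portion of it due to the
two closing parts and the uniform part, so that $\sum_ud(u)=2m+1\le3m$. For
$u\in V_1$,
\[
\rho(u)\le\Phi(u)\le\rho(u)+d(u).
\]
The first inequality holds because every visit counted in $\rho$ is followed by
an edge of the closed walk. The second holds because, by disjointness, the main
part of $\bar\cQ$ has no outflow at $u$. Put $\delta=d/(\rho+d)$. A word of length
$t$ is a path $u_1\ldots u_k$ with $k=t-m+1$. If this path lies in $V_1$, then
\begin{equation}\label{dom}
|\Phi|\,\theta(u_1\ldots u_k)\ge\rho(u_1)\prod_{i<k}K(u_i,u_{i+1})\,(1-\delta(u_i)).
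\end{equation}

Let $G(u_1\ldots u_k)=(\rho_1+\cdots+\rho_n)(u_1)\prod_{i<k}K(u_i,u_{i+1})$. This
is the sum of the (possibly defective) distributions of the first $n$ subwords of
length $t$ under $\bar\cP$. Its mass is at most $n$, and each of its one-state
marginals is at most $\rho$. Let $G^\circ$ be $G$ multiplied by
$\prod_{i<k}(1-\delta(u_i))$. By (\ref{dom}), $G^\circ\le|\Phi|\,\theta$ on $A^t$.
Also
\[
|G-G^\circ|\le t\sum_u\rho(u)\delta(u)\le3tm .
\]
Define $\widetilde G$ and $\widetilde G^\circ$ from $\bar\cQ$ in the same way.
Since $\psi$ has level $\alpha$ under $\theta$,
\[
\alpha|\Phi|^2\ge(G^\circ\times\widetilde G^\circ)(\psi)
\ge(G\times\widetilde G)(\psi)-6tmn
=n^2(\bar\cP\times\bar\cQ)(\Psi)-6tmn .
\]
Division by $n^2$ gives (\ref{glue}).

\emph{Step 2: the error in Lemma 2.} Put $\bar a(u)=\min\{1,T\mu(u)\}$ and
$\bar b(u)=\min\{1,T\nu(u)\}$. The mean number of visits of $\cP$ to $u$ is
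$T\mu(u)$, so $a\le\bar a$. Similarly $b\le\bar b$.

Let $\Pi$ be the transition matrix of the $m$-words of $\mu$, without stopping.
Suppose that $\mu(u)>0$ and $j\ge m$. A return to $u$ after $j$ steps requires
the last $m-s$ letters of $u$ to be generated anew after its first $s$ letters.
So $\Pi^j(u,u)$ is at most $\mu(u)$ divided by the probability of those $s$
letters, and hence at most $C\mu(u)$.

For shorter returns put $p_0(u)=\sum_{1\le j<m}\Pi^j(u,u)$. Closed walks of
length $j$ correspond to sequences of period $j$, and they have the same weights
whether the states are $m$-words or $s$-words. So the trace of $\Pi^j$ equals
that of the $j$-th power of the transition matrix of $s$-words, which is at most
$|A|^s$. Since $p\le1$ and $p(u)\le\sum_{j\ge1}(1-1/T)^j\Pi^j(u,u)$, we obtain
\[
p(u)\le C\bar a(u)+p_0(u),\qquad\sum_up_0(u)\le m|A|^s .
\]
In the same way $q\le C\bar b+q_0$ with $\sum_uq_0(u)\le m|A|^s$. Therefore, at
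each $u$,
\[
\Delta\le C\bar a\bar b+2\min\{\bar a,\bar bp_0\}+2\min\{\bar b,\bar aq_0\}
\le C\bar a\bar b+2\sqrt{\bar a\bar b}\,\big(\sqrt{p_0}+\sqrt{q_0}\big).
\]
Sum over $u$ and apply the Cauchy--Schwarz inequality. Together with
(\ref{power}), (\ref{glue}) and Lemma 2, this gives
\begin{equation}\label{final}
(\mu\times\nu)(\psi)\le4\alpha+\frac C\ell+C\,\Omega_m(T)+C\sqrt{m\,\Omega_m(T)} .
\end{equation}

\emph{Step 3: the choice of $\ell$.} If $\tau_m=\infty$, then $\Omega_m\equiv0$
and we let $\ell\to\infty$. Otherwise put $\eta=tm^3/\tau_m$. We may assume that
$\eta$ is below a small constant, since otherwise the theorem holds with a large
$C$. Take $\ell=\lceil\eta^{-1/4}\rceil$. Then
\[
C_0mT/\tau_m=C_0\ell^2\eta/m\le4C_0\eta^{1/2}/m\le1 .
\]
By Lemma 1 iii), $m\,\Omega_m(T)\le4C_0\eta^{1/2}$. So the right side of
(\ref{final}) is at most $4\alpha+C\eta^{1/4}$. \hfill$\square$

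\bigskip\noindent\textit{Proof} of Theorem 2. i) Let both samples come from
$\theta\in M_m(A)$, and fix $k$ and $i$. Call an $m$-word \emph{low} if, given
this context, the next $L$ letters form a word of $B_i$ with probability at most
$1/2$. Call it \emph{high} otherwise.

For $j\le k$ put $\xi_j=1$ if block $2j-1$ of $x$ contains no low word. If it
contains one, take the first occurrence. Put $\xi_j=2$ if the following $L$
letters form a word of $B_i$, and $\xi_j=0$ if they do not. These letters end no
later than block $2j$, and the end of the first occurrence is a stopping time. So
$\xi_j$ is determined by the first $2j$ blocks, and its conditional mean given
the first $2j-2$ blocks is at most 1. Define $\zeta_j$ from $y$ in the same way,
using high words and the complement of $B_i$. The samples are independent, so
$\E\prod_j\xi_j\zeta_j\le1$.

On $\mathcal E(k,i)$ no factor is zero. For each $j$ the common word is either
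low or high, so $\xi_j\zeta_j\ge2$. Thus $\mathcal E(k,i)$ has probability at most
$2^{-k}$. Summing over $i\le k$ and $k\ge k_0$ proves i).

ii) Choose a word $w$ and a rational $z$ with $\mu(w)>z>\nu(w)$. Let $B_i$ be the
corresponding set, and fix $k\ge\max\{i,k_0\}$. Then $L/\tau_m\to\infty$. By
stationarity and Lemma 1 i), the first condition of $\mathcal E(k,i)$ holds with
probability tending to 1. By the ergodic theorem, almost surely the number of
occurrences of $w$ in $x_1\ldots x_j$ is $j\mu(w)+o(t)$, uniformly in $j\le t$.
So every subword of length $L$ of $x$ contains $L\mu(w)+o(L)$ occurrences. The
analogous statement holds for $y$, and the second condition follows.
\hfill$\square$

\bigskip\noindent\textit{Proof} of Theorem 3. i) To each necklace attach the
source that picks a word $u$ uniformly from the necklace and outputs $uuu\ldots$
These are $Z$ different members of $M_m(A)$. All of them obey the rule
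$x_{i+m}=x_i$, so their uniform mixture $\theta_0$ is a stationary Markov measure
of order at most $m$.

Mix the distribution of $(m+1)$-words of $\theta_0$ with the uniform
distribution, and let the weight of the latter tend to 0. This gives sources in
$M_m(A)$ that converge to $\theta_0$ on words of every length. A test of level
$\alpha$ therefore rejects with probability at most $\alpha$ under $\theta_0$.

Under $\theta_0$, each of the $Z^r$ tuples of necklaces has probability $Z^{-r}$.
The $Z^r-Z$ nonconstant tuples are alternatives, so the average power against
them is at most $\alpha/\kappa$ at all sample lengths. The average of the lower
limits is then at most $\alpha/\kappa$ too, which proves i).

ii) We use the following theorem of Mykkeltveit \cite{My}; see \cite{CHP} for a
proof over any finite alphabet. \emph{There is a set $U\subset A^m$ with $|U|=Z$
such that every infinite sequence over $A$ contains a word of $U$.} By
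compactness, there is a $t_0$ such that every word of length $t_0$ contains one.

Suppose all samples have length at least $t_0$; otherwise the test accepts. Label
each sample by the first word of $U$ in it. Under $H_0$ the labels are
independent, have the same distribution, and take at most $Z$ values. So they all
coincide with probability at least $Z^{1-r}$. Hence the event that some two
samples have no common $m$-word has probability at most $\kappa$.

On this event, reject with probability $\min\{1,(\alpha-\varepsilon)/\kappa\}$. In
addition, apply $T_{cw}$ at level $\varepsilon/\binom r2$ to each pair of samples,
cut to equal length, and reject if any of these tests does. The total level is at
most $\alpha$. Under an alternative, choose two different sources. If their
meeting time is finite, the power tends to 1 by Theorem 2. If it is infinite,
their samples almost surely have no common $m$-word, and the first rule gives the
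stated power. \hfill$\square$

\bigskip\noindent\textit{Proof} of Theorem 4. We use the standard facts on types
\cite[Chapter 11]{CT}. The $m$-words have at most $(m+1)^{|A|}$ types. There are
$2^{m(H(\gamma)+o(1))}$ words of type $\gamma$, uniformly in $\gamma$, and each
has $\mu$-probability $2^{-m(H(\gamma)+D_P(\gamma))}$. Below, ``with high
probability'' means with probability tending to 1.

i) Grouping the words by type, we find that $m^{-1}\log\Omega_m(2^{Rm})$ tends to
\[
\max_\gamma\ \min\{H,\ R-D_P,\ R-D_Q,\ 2R-D_P-D_Q-H\},
\]
where all functions are evaluated at $\gamma$. For $R<R_{all}$ this is negative,
so $\tau_m>2^{Rm}$ for large $m$. For $R>R_{all}$ the last three entries are
positive at some $\gamma$, and after a small change of $\gamma$ so is the first.
Then $\tau_m<C_0m2^{Rm}$ for large $m$, by Lemma 1 ii). Thus
$m^{-1}\log\tau_m\to R_{all}$, which is a form of the law in \cite{AW}. Now apply
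Theorems 1 and 2.

ii) We construct transition probabilities that fit both samples much better than
the true ones do. By symmetry, assume that the maximum defining $R_{code}$ is
attained at a distribution with $D_P\le I$. There is a $\gamma$ with
\[
D_P(\gamma)<I,\qquad\min\{H(\gamma),\,R-D_P(\gamma)\}>\max\{0,\,R-I\}.
\]
If $R\le I$, take $\gamma=P$. If $R>I$, move the maximizer slightly towards $P$.

Let $\cT\subset A^m$ be a type class whose type tends to $\gamma$. Since
$D_Q(\gamma)\ge I>D_P(\gamma)$, we have $\mu(u)>\nu(u)$ on $\cT$ for large $m$.
Let $n_u$ be the number of letters of $x$ with context $u$. Its mean $w$ is the
same for all $u\in\cT$. Put
\[
n=\sum_{u\in\cT}n_u,\qquad\bar n=\E n=w|\cT|,\qquad\Gamma=\min\{|\cT|,\bar n\}.
\]
By the choice of $\gamma$, there is a $\delta>0$ such that for large $m$
\begin{equation}\label{Gamma}
\Gamma\ge2^{\delta m}\max\{1,\,t2^{-mI}\}.
\end{equation}
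Contexts that do not overlap are independent, so $\mathrm{Var}\,n_u\le2mw$ and
$\mathrm{Var}\,n\le2m\bar n$.

Fix a letter $a_0$ and put $g(a)=\mathbf 1\{a=a_0\}-P(a_0)$. Let $S_u$ be the sum
of $g(x_i)$ over the letters of $x$ with context $u$, and let
$F=\sum_{u\in\cT}|S_u|$. The sum $S_u$ is the final value of a martingale whose
squared increments add up to at most $n_u$. We have
$\E S_u^2=P(a_0)(1-P(a_0))w$. Burkholder's inequality \cite[Theorem 2.10]{HH}
bounds the fourth moment of a martingale by a constant times the second moment of
the sum of its squared increments. So $\E S_u^4\le C\,\E n_u^2\le C(w^2+2mw)$. By
H\"older's inequality,
\[
\E|S_u|\ge\frac{(\E S_u^2)^{3/2}}{(\E S_u^4)^{1/2}}\ge\frac{cw}{\sqrt{w+m}},
\qquad\text{so}\qquad
\frac{(\E F)^2}{\bar n}\ge\frac{c\,\bar n}{w+m}\ge\frac{c\,\Gamma}m .
\]

By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, $\mathrm{Var}\,F$ is at
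most half the sum of the mean squared changes of $F$ when one letter is
resampled. Such a change is at most $2(m+1)$. It is zero unless one of the at most
$m+1$ affected $(m+1)$-words begins with a word of $\cT$, before or after
resampling. This has probability at most $2(m+1)\mu(\cT)$. Hence
$\mathrm{Var}\,F\le Cm^3\bar n$. By (\ref{Gamma}) and Chebyshev's inequality,
with high probability $F\ge\E F/2$ and $n\le2\bar n$.

Put $\varepsilon=\E F/(8\bar n)\le1/8$, and define
\[
\theta(a|u)=\begin{cases}
P(a)\,\big(1+\varepsilon\,g(a)\,\mathrm{sign}\,S_u\big),&u\in\cT,\\
P(a),&u\notin\cT,\ \mu(u)\ge\nu(u),\\
Q(a),&\mu(u)<\nu(u).
\end{cases}
\]
Let $n^*$ count the letters of $x$ whose context has $\mu(u)<\nu(u)$, together
with the letters of $y$ whose context has $\mu(u)\ge\nu(u)$. Then
\[
\E n^*\le t\sum_u\min\{\mu(u),\nu(u)\}\le t\,2^{-m(I-o(1))}.
\]
All values of $\theta$ are bounded away from 0, and $\ln(1+z)\ge z-z^2$ for
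$|z|\le1/2$. Substituting $\theta$ in the definition of $\ML$, we get, with high
probability,
\[
\ln\frac{\ML(x,y)}{\mu(x)\nu(y)}\ge\varepsilon F-\varepsilon^2n-Cn^*
\ge\frac{(\E F)^2}{32\,\bar n}-Cn^*\ge\frac{c\,\Gamma}m .
\]
The last step uses (\ref{Gamma}) and Markov's inequality for $n^*$.

By the Kraft inequality, $|\varphi(x)|\ge-\log\mu(x)-m$ with probability at least
$1-2^{-m}$, and likewise for $y$. So with high probability the left side of
(\ref{RAtest}) is at most $2m-c\,\Gamma/m$. This is negative for large $m$, which
proves ii).

iii) Put $J=\log\ML(x)+\log\ML(y)-\log\ML(x,y)$. By the assumption on $\varphi$,
the left side of (\ref{RAtest}) is at least
\begin{equation}\label{split}
J-\log\frac{\ML(x)}{\mu(x)}-\log\frac{\ML(y)}{\nu(y)}-O(m).
\end{equation}

We first bound the two middle terms. Let $N(x)$ be the number of different
contexts in $x$. Let $L_m$ be the probability distribution on $A^t$ that is
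uniform on the first $m$ letters and then applies Laplace's rule separately in
each context. For a context used $k$ times, Laplace's rule gives at least
$(k+1)^{-|A|}$ times the maximal likelihood. Hence
\[
L_m(x)\ge|A|^{-m}(t+1)^{-|A|N(x)}\,\ML(x).
\]
Also $L_m(x)\le2^m\mu(x)$ with probability at least $1-2^{-m}$. So with high
probability $\log(\ML(x)/\mu(x))\le O(mN(x))$. Moreover,
\[
\E N(x)\le\sum_u\min\{1,t\mu(u)\}
\le2^{m(\max_\gamma\min\{H(\gamma),\,R-D_P(\gamma)\}+o(1))}.
\]
For every $\gamma$, either $D_P(\gamma)>I$, or $H(\gamma)\le R_{code}-I<R-I$. By
compactness, the maximum in the exponent is less than $R-I$. The same reasoning
applies to $y$. Thus, for some $\delta>0$, the terms subtracted from $J$ in
(\ref{split}) add up to at most $2^{m(R-I-\delta)}$ with high probability.

Now we bound $J$ from below. Let $n_u,n_u'$ be the numbers of uses of the context
$u$ in $x$ and $y$. Let $\hat P_u,\hat Q_u$ be the empirical distributions of the
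next letter, and let $\hat\theta_u$ be the pooled one. With $D$ denoting the
Kullback--Leibler divergence, Pinsker's inequality and the triangle inequality
give
\[
J=\sum_u\big(n_uD(\hat P_u\|\hat\theta_u)+n_u'D(\hat Q_u\|\hat\theta_u)\big)
\ge c\sum_u\min\{n_u,n_u'\}\,\|\hat P_u-\hat Q_u\|_1^2 .
\]
Keep only the words $u$ of a type class whose type tends to $\gamma^*$. For such
a $u$ and any letter $a$, the count of $ua$ in either sample has mean
$2^{m(R-I-H(\gamma^*)+o(1))}$. This is exponentially large, because
$R>R_{code}\ge I+H(\gamma^*)$. The variance of the count is at most $2m+1$ times
its mean. By Chebyshev's inequality and $P\ne Q$, the term of $u$ is at least
$2^{m(R-I-H(\gamma^*)-o(1))}$ with high probability, uniformly in $u$. By
Markov's inequality, with high probability this holds for at least half of the
class. Then $J\ge2^{m(R-I-o(1))}$, and (\ref{split}) tends to infinity in
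probability. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AW} R. Arratia, M.S. Waterman, Critical phenomena in sequence matching,
Annals of Probability 13 (1985) 1236--1249.

\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities,
Oxford University Press, 2013.

\bibitem{CHP} J.-M. Champarnaud, G. Hansel, D. Perrin, Unavoidable sets of
constant length, International Journal of Algebra and Computation 14 (2004)
241--251.

\bibitem{CDL} S.O. Chan, Q. Ding, S.H. Li, Learning and testing irreducible
Markov chains via the $k$-cover time, in: Algorithmic Learning Theory, 2021.

\bibitem{CT} T.M. Cover, J.A. Thomas, Elements of Information Theory, 2nd ed.,
Wiley, 2006.

\bibitem{DDG} C. Daskalakis, N. Dikkala, N. Gravin, Testing symmetric Markov
chains from a single trajectory, in: Conference on Learning Theory, 2018.

\bibitem{DT} J.-C. Deville, Y. Till\'e, Unequal probability sampling without
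replacement through a splitting method, Biometrika 85 (1998) 89--101.

\bibitem{El} R. Eldan, Thin shell implies spectral gap up to polylog via a
stochastic localization scheme, Geometric and Functional Analysis 23 (2013)
532--569.

\bibitem{Gag} T. Gagie, Bounds from a card trick, arXiv:1011.4609, 2010.

\bibitem{Gut} M. Gutman, Asymptotically optimal classification for multiple tests
with empirically observed statistics, IEEE Trans. Inform. Theory 35 (1989)
401--408.

\bibitem{HH} P. Hall, C.C. Heyde, Martingale Limit Theory and Its Application,
Academic Press, 1980.

\bibitem{My} J. Mykkeltveit, A proof of Golomb's conjecture for the de Bruijn
graph, Journal of Combinatorial Theory B 13 (1972) 40--45.

\bibitem{RA} B. Ryabko, J. Astola, Universal codes as a basis for time series
testing, arXiv:cs/0602084, 2006.

\bibitem{DR} D. Ryabko, An impossibility result for process discrimination,
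arXiv:0809.1053, 2008.

\bibitem{WK} G. Wolfer, A. Kontorovich, Minimax testing of identity to a
reference ergodic Markov chain, arXiv:1902.00080, 2019.

\bibitem{Ziv} J. Ziv, On classification with empirically observed statistics and
universal data compression, IEEE Trans. Inform. Theory 34 (1988) 278--286.

\end{thebibliography}
\end{document}
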